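\documentclass[letterpaper,12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\title{Optimal Rates for Nearest Neighbor Classification with Selective Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\err}{err}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

The nearest neighbor rule classifies a point by copying the label of the
closest sample. Its classical theory \cite{cover-hart} assumes independent and
identically distributed (iid) samples. When labels are costly this is wasteful,
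because most samples fall deep inside a class. In \emph{selective sampling}
\cite{lindenbaum}, one draws $N$ unlabeled candidates and chooses, one at a
time, $n$ of them to be labeled.

Joseph, Abu Bakr and Lugo~\cite{jal} studied the convergence of three selection
heuristics on a general metric domain. They left open how much faster than iid
sampling such a method can be, and what happens when labels are noisy. Broad
consistency theorems are now available for adaptively chosen samples
\cite{dasgupta12,dasgupta-so,bsd}. Savings in labels have been proved in terms
of the noisy margins of a sample \cite{ksu}, and for smooth regression functions
\cite{minsker,lck}. Our concern is the basic situation in which the classes meet
along a boundary, and we ask for the best possible rate.

The standard model for this situation is the \emph{box-counting class}
\cite{scott-nowak}: the domain is $[0,1]^d$, and at each scale $r$ the boundary
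meets $O(r^{-(d-1)})$ grid cubes of side $r$. Here iid sampling gives error of
order $n^{-1/d}$, while a learner that could spread its samples along the
boundary would obtain $n^{-1/(d-1)}$. The difficulty is to find the boundary,
since a class may have thin spikes and small islands at every scale.

To our knowledge, every result that approaches the faster rate restricts this
behavior. Korostelev~\cite{korostelev} and Castro and Nowak~\cite{castro-nowak}
take the boundary to be the graph of a function. Castro, Willett and
Nowak~\cite{cwn}, working in regression, prove the lower bound $n^{-1/(d-1)}$
and approach its exponent under a ``cusp-free'' hypothesis. Dasarathy, Nowak and
Zhu~\cite{s2} obtain $(\log n/n)^{1/(d-1)}$ under bounded noise, for classes
made of finitely many large, separated components. Dasgupta and
Freund~\cite{dasgupta-freund} give general bounds for a finite pool, and derive
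rates by assuming that each point to be classified lies in a single-class ball
of mass at least a fixed constant.

This paper determines the optimal rate with no such hypothesis. It is attained
by the ordinary nearest neighbor rule under the following heuristic.
\begin{quote}
  Number the candidates $x_1,x_2,\ldots$ in the order drawn. About $x_i$, take
  the largest open ball in which the labels seen so far agree, and let $k$ be
  the number of $x_1,\ldots,x_i$ in that ball. Label next the candidate for
  which the product $ik$ is smallest.
\end{quote}
The heuristic has no parameters and uses only comparisons of distances. Our
results are as follows.
\begin{enumerate}
\item We bound its error, with explicit constants, for every separable metric
  space, distribution and target (Theorem~\ref{thm:main}). For a doubling
  measure on a connected space, the margin condition that gives iid sampling the
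  rate $n^{-\beta}$ gives the heuristic the rate $n^{-\beta/(1-\beta)}$ if
  $\beta<1/2$, the rate $(\log n)^2/n$ if $\beta=1/2$, and the rate $1/n$ if
  $1/2<\beta<1$.
\item Up to a constant factor, it is minimax optimal among all learners on the
  box-counting class. This holds for every boundary dimension and for all $n$
  and $N$ (Theorem~\ref{thm:minimax}). In particular, the optimal rate in the
  plane is $(\log n)^2/n$, and not $1/n$.
\item A variant based on cubes keeps the same rates under bounded noise. In
  dimension $d\ge4$ it keeps them under \emph{arbitrary} noise
  (Theorem~\ref{thm:noise}).
\end{enumerate}
For boundaries of dimension $d-1$ and an unlimited pool, the minimax rates are
as below. Entries marked $\dagger$ are determined up to a factor $(\log n)^2$,
and the others up to a constant.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & $d=2$ & $d=3$ & $d\ge4$\\ \hline
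iid sampling, no noise & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/d}$\\
selective sampling, no noise or bounded noise & $(\log n)^2/n$ & $n^{-1/2}$ & $n^{-1/(d-1)}$\\
selective sampling, arbitrary noise & $n^{-1/2}\,\dagger$ & $n^{-1/2}\,\dagger$ & $n^{-1/(d-1)}$
\end{tabular}
\end{center}

Refining a region once it shows two labels is an established idea
\cite{dasgupta-hsu,plal,dasgupta-freund}. What matters here is how thoroughly
one tests a region that appears pure. In \cite{plal,dasgupta-freund} the size of
the test is essentially independent of the mass $p$ of the region. Our heuristic
makes it proportional to $\sqrt p$. Indeed $k\approx ip$, so the candidates with
$ik\le T$ are about the first $\sqrt{Tp}$ in the region. A square-root
allocation with three regimes of the same kind is familiar from multilevel Monte
Carlo integration \cite{giles}. The use of one random ordering to share samples
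among overlapping balls appears in \cite{dasgupta-freund}.

In \S\ref{sec:prelim} we fix the setting and show that randomness is
indispensable. The upper bounds, the lower bounds and the noisy case are treated
in \S\ref{sec:rates}, and \S\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Let $(X,\rho)$ be a separable metric space with a Borel probability measure
$\mu$, and let $f$ be a Borel function from $X$ to a countable set of labels. We
assume that $X$ has diameter at most $1$. This loses nothing, since replacing
$\rho$ by $\rho/(1+\rho)$ changes no comparison of distances. Open balls are
written $B(x,r)$. For a finite nonempty set $Z$ of samples, $\zeta_Z$ denotes
the nearest neighbor rule on $Z$, with ties going to the earliest sample. The
error of a classifier $\zeta$ is $\err(\zeta)=\mu\{\zeta\ne f\}$.

The \emph{candidates} $x_1,\ldots,x_N$ are iid with law $\mu$. The label budget
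$n$ is finite, and $2\le n\le N\le\infty$. A \emph{pool learner} sees the
candidates, adaptively requests the labels of at most $n$ of them, and outputs
any classifier. The process of \cite{jal}, which offers $\kappa(i)$ new
candidates at step $i$, is a pool learner with $N=\sum_{i\le n}\kappa(i)$. A
\emph{query learner} may request its $n$ labels at arbitrary points. Learners
may randomize, so a query learner that knows $\mu$ can simulate any pool
learner.

For $Z\subseteq X$, define
\[
  R_Z(x)=\inf\bigl\{\max(\rho(x,z),\rho(x,z')) : z,z'\in Z,\ f(z)\ne f(z')\bigr\},
\]
with $\inf\emptyset=\infty$. All points of $Z$ in $B(x,R_Z(x))$ have the same
label. The \emph{margin} $m(x)=R_X(x)$ is the distance from $x$ to the other
classes, and
\begin{equation}
  \label{eq:R}
  m(x)\le R_Z(x),\qquad R_Z(x')\le R_Z(x)+\rho(x,x').
\end{equation}
We write $\partial(r)=\{x: m(x)\le r\}$.

For minimax statements, $X=[0,1]^d$ carries Lebesgue measure and the metric of
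any fixed norm, scaled to diameter $1$. A dyadic cube has \emph{level} $j$ if
its side is $2^{-j}$, and it is \emph{mixed} if $f$ is not constant on its
closure. Let $s>0$ and $d-1\le s<d$. The box-counting class $\cB(s,L)$ consists
of the Borel functions $f:X\to\{-1,1\}$ with at most $L2^{js}$ mixed cubes of
level $j$, for every $j\ge0$. A mixed cube meets the topological boundary
between the classes, so the usual covering condition on that boundary implies
this one. We always assume that $L$ exceeds a suitable constant $L_0(d,s)$. Put
\[
  w_j=2^{-j(d-s)}.
\]
Since $w_j\ge2^{-j}$, an axis-parallel slab of width at most $w_j$ meets
$O(2^{js})$ closed cubes of level $j$.

Our rates are expressed through the function
\[
  \psi_b(n)=
  \begin{cases}
    n^{-b}, & 0<b<1,\\
    (\log n)^2/n, & b=1,\\
    1/n, & b>1.
  \end{cases}
\]
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed
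parameters of a class, but never on $n$, $N$ or $f$. Logarithms are natural.

\subsection{Deterministic sampling gains nothing}
\label{sec:det}

One might expect carefully placed samples to do better than random candidates.
In the worst case they do no better than iid samples, however adaptively they
are placed.

\begin{prp}
  \label{prp:det}
  Every deterministic query learner has error $\gtrsim n^{-(d-s)/d}$ on some
  $f\in\cB(s,L)$.
\end{prp}

\begin{proof}
  Let $P$ be the set of points queried when $f\equiv-1$, and let $J$ be least
  with $2^{Jd}\ge n$. The unit cube contains at least $1/(2w_J)$ disjoint
  half-open slabs of width $w_J$. One of them, $W$, contains at most
  $2nw_J\le2\cdot2^{Js}$ points of $P$. Let $f'=1$ on $W\setminus P$ and $f'=-1$
  elsewhere.

  For $j\le J$, each mixed cube of level $j$ meets $W$, so there are $O(2^{js})$
  of them. For $j>J$, each meets a face of $W$ or a point of $P\cap W$, so there
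  are $O(2^{j(d-1)}+2^{Js})=O(2^{js})$. Thus $f'\in\cB(s,L)$. The learner gives
  the same output for $f$ and $f'$, so it has error at least $w_J/2$ on one of
  them.
\end{proof}

\section{Rates of convergence}
\label{sec:rates}

\subsection{The product heuristic}
\label{sec:heu}

Given a set $Z\subseteq X$, the \emph{score} of index $i$ is
\[
  \sigma_Z(i)=i\cdot\bigl(1+\#\{l<i:\rho(x_l,x_i)<R_Z(x_i)\}\bigr).
\]
By \eqref{eq:R}, we have $i\le\sigma_X(i)\le\sigma_Z(i)$. The \emph{product
heuristic} proceeds as follows, starting from $Z_0=\emptyset$.
\begin{enumerate}
\item For $k=0,1,\ldots,n$, let $T_k$ be the least value of $\sigma_{Z_k}(i)$
  over unlabeled indices $i$, or $\infty$ if there are none. If $k<n$, label the
  first index $i$ attaining this value and put $Z_{k+1}=Z_k\cup\{x_i\}$.
\item Output $\zeta_n=\zeta_{Z_k}$, where $k$ is the last maximizer of $T_k$.
\end{enumerate}
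Since $T_0=1<T_1$, the output uses at least one sample. The procedure differs
from the process of \cite{jal} in two respects: rejected candidates remain
available, and samples taken after the last record score are not yet used for
prediction. Only the first $(n+1)^2$ candidates can matter, because
$i\le\sigma_Z(i)\le i^2$.

We measure the difficulty of $(\mu,f)$ by covering the neighborhood of the
boundary at each scale. A \emph{cover} consists of a Borel set $A$ and finite
families $\cP_0,\cP_1,\ldots$ of \emph{cells}, such that:
\begin{itemize}
\item $\cP_0=\{X\}$, and $\cP_j$ is empty for all large $j$;
\item for $j\ge1$, the cells of $\cP_j$ are disjoint nonempty Borel sets of
  diameter at most $2^{-j}$, whose union contains $\partial(2^{1-j})\setminus A$.
\end{itemize}
For $Q\in\cP_j$, let $Q^*=\{x:\rho(x,Q)<3\cdot2^{-j}\}$. Set
\[
  K=\sum_j|\cP_j|,\qquad H=\sum_j\sum_{Q\in\cP_j}\sqrt{\mu(Q^*)},
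\]
and note that $H\ge1$. The cover is used only in the analysis.

\begin{thm}
  \label{thm:main}
  For every $(X,\rho,\mu,f)$ and every cover, the product heuristic satisfies
  \[
    \E\,\err(\zeta_n)\le5\mu(A)+\frac{24H^2}{n}+\frac{6K}{N}.
  \]
\end{thm}

The proof uses two lemmas. The first shows that a sample set is accurate once no
low score remains, and the second shows that such a set is reached within the
budget. Call a finite nonempty set $Z$ of labeled candidates
\emph{$T$-complete} if every index $i\le N$ with $\sigma_Z(i)\le T$ is labeled.
We say that a radius $R$ has \emph{level} $j\ge1$ if $2^{-j}<R\le2^{1-j}$, and
level $0$ if $R=\infty$.

\begin{lem}
  \label{lem:error}
  For each $T>0$ there is a random variable $\mathcal E\ge0$ such that
  $\err(\zeta_Z)\le\mathcal E$ simultaneously for all $T$-complete sets $Z$, and
  \[
    \E\,\mathcal E\le\mu(A)+\frac{4H}{\sqrt T}+\frac{6K}{N}.
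  \]
\end{lem}

\begin{proof}
  Extend the candidates to an infinite iid sequence. Cells with $\mu(Q^*)=0$ are
  null and may be ignored. Fix a cell $Q$ with $p=\mu(Q^*)>0$. Let
  $\tau_1<\tau_2<\cdots$ be the indices of the points that fall in $Q^*$, and
  put $\xi_k=x_{\tau_k}$. The $\xi_k$ are iid with law $\mu(\cdot\mid Q^*)$, and
  they are independent of the sequence $(\tau_k)$. Let $\nu$ be the number of
  $k$ for which $k\tau_k\le T$ and $\tau_k\le N$. These are $k=1,\ldots,\nu$.

  Say that a point $x$ is \emph{missed} by a list of points if $x\in Q$, no two
  listed points in $Q$ have different labels, and no listed point in $Q$ has the
  label $f(x)$. Let $E_Q$ be the set of points missed by $\xi_1,\ldots,\xi_\nu$.
  Define
  \[
    \mathcal E=\mu(A)+\sum_j\sum_{Q\in\cP_j}\mu(E_Q).
  \]

  Let $Z$ be $T$-complete, and let $x\notin A$ be misclassified by $\zeta_Z$.
  The definition of a cover gives $m(x)>0$, so $R_Z(x)$ has some level $j$.
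  Since $m(x)\le R_Z(x)$, the point $x$ lies in a cell $Q\in\cP_j$. We claim
  that $x\in E_Q$.

  Suppose that $k\le\nu$ and $\xi_k\in Q$. Then
  $B(\xi_k,R_Z(\xi_k))\subseteq Q^*$. This is trivial for $j=0$, and for $j\ge1$
  it holds because $R_Z(\xi_k)\le3\cdot2^{-j}$ by \eqref{eq:R}. Hence
  $\sigma_Z(\tau_k)\le k\tau_k\le T$, and so $\xi_k\in Z$. Both $\xi_k$ and the
  nearest neighbor of $x$ in $Z$ lie within distance $2^{-j}<R_Z(x)$ of $x$.
  Therefore $f(\xi_k)=\zeta_Z(x)\ne f(x)$. This proves the claim, and with it
  the inequality $\err(\zeta_Z)\le\mathcal E$.

  It remains to bound $\E\mu(E_Q)$. In any list, at most two entries are missed
  by the remaining entries. For if $\xi,\xi',\xi''$ were three such entries, the
  condition on $\xi$ would give $f(\xi')=f(\xi'')$, and the condition on $\xi'$
  would give $f(\xi')\ne f(\xi'')$. Given $(\tau_k)$, the list
  $\xi_1,\ldots,\xi_{\nu+1}$ is exchangeable, so
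  \[
    \E[\mu(E_Q)\mid(\tau_k)]=p\Pr[\xi_{\nu+1}\in E_Q\mid(\tau_k)]\le\frac{2p}{\nu+1}.
  \]
  Let $G=\sup_k\tau_k/k$. The ratios $\tau_k/k$ are averages of iid geometric
  variables, so they form a reversed martingale. Doob's inequality gives
  $\E G\le2(\E\tau_1^2)^{1/2}\le3/p$. By the definition of $\nu$, either
  $(\nu+1)^2G>T$ or $(\nu+1)G>N$. Consequently
  \[
    \E\mu(E_Q)\le2p\,\E\Bigl[\sqrt{G/T}+G/N\Bigr]\le4\sqrt{p/T}+6/N .
  \]
  Summing over the cells proves the lemma.
\end{proof}

\begin{lem}
  \label{lem:budget}
  Let $T=\min\{n/(4\mu(A)),\,n^2/(16H^2)\}$. With probability at least $1-8/n$,
  the sample set used by $\zeta_n$ is $T$-complete.
\end{lem}

\begin{proof}
  If it is not $T$-complete, then $T_0,\ldots,T_n\le T$. The $n+1$ minimizing
  indices are distinct, and each satisfies $\sigma_X(i)\le T$. We bound the
  number of indices with this last property.

  For $Q\in\cP_j$, let $Q^\circ$ be the set of $x\in Q\setminus A$ whose margin
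  has level $j$. These sets partition $X\setminus A$, and we ignore the null
  ones. Put $\lambda_Q=\sqrt{T\mu(Q^\circ)}$, so that
  $\sum_Q\lambda_Q\le H\sqrt T\le n/4$.

  If $x_i$ is the $k$th candidate in $Q^\circ$, then the earlier ones lie within
  distance $2^{-j}<m(x_i)$ of it, so $\sigma_X(i)\ge ik$. Thus $\sigma_X(i)\le T$
  forces $k\le\lambda_Q$ or $i\le T/\lambda_Q$. The first alternative accounts
  for at most $n/4$ indices in all. Every other index with $\sigma_X(i)\le T$ is
  counted by
  \[
    V=\#\{i\le T:x_i\in A\}+\sum_Q\#\{i\le T/\lambda_Q:x_i\in Q^\circ\}.
  \]
  The sets $A$ and $Q^\circ$ are disjoint, so $V$ is a sum over $i$ of
  independent indicators. Its mean, and hence its variance, is at most
  $T\mu(A)+\sum_Q\lambda_Q\le n/2$. By Chebyshev's inequality,
  $\Pr[V>3n/4]\le8/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  With $T$ as in Lemma~\ref{lem:budget},
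  \[
    \frac{H}{\sqrt T}=\max\Bigl\{2H\sqrt{\mu(A)/n},\ \frac{4H^2}{n}\Bigr\}
    \le\mu(A)+\frac{4H^2}{n}.
  \]
  The two lemmas give $\E\,\err(\zeta_n)\le\E\,\mathcal E+8/n$, and
  $8/n\le8H^2/n$.
\end{proof}

\begin{rem}
  The sets $Q^\circ$ are mutually-labeling sets in the sense of
  \cite{dasgupta-so}. The cells of Lemma~\ref{lem:error} need not be: they may
  contain parts of a class that the learner never discovers. The lemma bounds
  the total mass of these parts, which is why no regularity of the boundary is
  required.
\end{rem}

For a doubling measure, the bound can be stated without covers. In the spirit of
\cite{chaudhuri-dasgupta}, measure the margin by its mass,
$M(x)=\mu(B(x,m(x)))$. With $n$ iid samples the expected error is at most
$\int(1-M)^n\,d\mu$. This is $O(n^{-\beta})$ under the condition
\begin{equation}
  \label{eq:margin}
  \mu\{M\le u\}\le Cu^\beta\quad\text{for all }u>0.
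\end{equation}

\begin{cor}
  \label{cor:measure}
  Let $X$ be connected with diameter $1$, and suppose that
  $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $x$ and $r>0$. Then for every $f$ and
  every $0<t\le1$,
  \[
    \E\,\err(\zeta_n)\lesssim\mu\{M\le t\}
    +\frac1n\Bigl(\int\frac{d\mu}{\sqrt{\max(M,t)}}\Bigr)^2
    +\frac1N\int\frac{d\mu}{\max(M,t)},
  \]
  with a constant depending only on $D$. If \eqref{eq:margin} holds with
  $0<\beta<1$, then
  \[
    \E\,\err(\zeta_n)\lesssim\psi_{\beta/(1-\beta)}(n)+N^{-\beta}.
  \]
\end{cor}

\begin{proof}
  Write $v_j(x)=\mu(B(x,2^{-j}))$. For $r\le1/2$, connectedness gives a point
  $x'$ with $\rho(x,x')=3r/4$. The ball $B(x',r/4)$ lies in
  $B(x,r)\setminus B(x,r/2)$ and has mass at least $D^{-3}\mu(B(x,r))$. Hence
  $v_{j+1}\le(1-D^{-3})v_j$ for $j\ge1$.

  Take $A=\{M\le t\}$. Then $\partial(2^{1-j})\setminus A$ is empty for large
  $j$. For each $j\ge1$, choose in this set a maximal family of centers with
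  mutual distances greater than $2^{-j-1}$, and let $\cP_j$ be the resulting
  Voronoi partition of the set. The balls $B(c,2^{-j-2})$ about the centers are
  disjoint. If $Q$ has center $c$ and $x\in B(c,2^{-j-2})$, doubling gives
  \[
    \mu(Q^*)\lesssim\mu(B(c,2^{-j-2}))\asymp v_j(x),
    \qquad \max(M(x),t)\le D^2v_j(x).
  \]
  The last inequality holds because $t<M(c)$, and the margin balls of $x$ and
  $c$ both lie in $B(x,2^{2-j})$. Therefore
  \[
    H\lesssim1+\int\sum_{j\ge1}v_j^{-1/2}\,\mathbf 1\{D^2v_j\ge\max(M,t)\}\,d\mu
    \lesssim\int\max(M,t)^{-1/2}\,d\mu,
  \]
  since the inner sum is dominated by a geometric series. The same argument with
  $v_j^{-1}$ gives $K\lesssim\int\max(M,t)^{-1}d\mu$. Theorem~\ref{thm:main} now
  yields the first assertion.

  Under \eqref{eq:margin}, $\int\max(M,t)^{-1}d\mu\lesssim t^{\beta-1}$. The
  other integral is $O(t^{\beta-1/2})$, $O(\log(e/t))$ or $O(1)$, according as
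  $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. Take
  $t=\max\{n^{-1/(1-\beta)},1/N\}$.
\end{proof}

The measure may be arbitrary if the metric is \emph{doubling}, meaning that each
ball is covered by a bounded number of balls of half its radius.

\begin{cor}
  \label{cor:metric}
  Let $\rho$ be doubling and let $a,s>0$. Suppose that, for $0<r\le1$, the set
  $\partial(r)$ has measure $O(r^a)$ and is covered by $O(r^{-s})$ balls of
  radius $r$. Then $\E\,\err(\zeta_n)\lesssim\psi_{a/s}(n)+N^{-a/(a+s)}$.
\end{cor}

\begin{proof}
  Take $A=\partial(2^{-J})$ and Voronoi cells as above. Then
  $|\cP_j|\lesssim2^{js}$, and $\cP_j$ is empty for $j>J$. For each $j\ge1$, the
  sets $Q^*$ have bounded overlap and lie in $\partial(5\cdot2^{-j})$. By the
  Cauchy--Schwarz inequality, $H\lesssim\sum_{j=0}^J2^{j(s-a)/2}$. Also
  $\mu(A)\lesssim2^{-Ja}$ and $K\lesssim2^{Js}$. Apply Theorem~\ref{thm:main}
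  with the largest $J$ such that $2^J\le\min\{n^{1/s},N^{1/(a+s)}\}$.
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

From now on $X=[0,1]^d$ and
\[
  b=\frac{d-s}{s}.
\]

\begin{thm}
  \label{thm:minimax}
  For all $2\le n\le N\le\infty$,
  \[
    \inf_{\text{pool learners}}\ \sup_{f\in\cB(s,L)}\E\,\err
    \ \asymp\ \psi_b(n)+N^{-(d-s)/d},
  \]
  and the product heuristic attains this order. The lower bound $\psi_b(n)$ also
  holds for query learners.
\end{thm}

The hard targets consist of small islands in the nested slabs
$W_j=[0,w_j]\times[0,1]^{d-1}$. The first lemma below says which arrangements
are allowed, and the second gives the cost of finding an island.

\begin{lem}
  \label{lem:islands}
  For finitely many $j\ge0$, let $\cI_j$ be a family of at most $2^{js}$
  half-open axis-parallel cubes (islands) of side $\ell_j$, contained in $W_j$.
  Suppose that
  \begin{equation}
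    \label{eq:perimeter}
    \sum_{j<l}|\cI_j|\,(2^l\ell_j)^{d-1}\le4\cdot2^{ls}\quad\text{for all }l.
  \end{equation}
  Then the function equal to $1$ on the islands and $-1$ elsewhere belongs to
  $\cB(s,L)$. Condition \eqref{eq:perimeter} holds if only one $j$ is used and
  $\ell_j\le2^{-j}$.
\end{lem}

\begin{proof}
  The closure of a mixed cube of level $l$ meets the boundary of an island. The
  islands with $j\ge l$ lie in $W_l$, so they account for $O(2^{ls})$ cubes.
  Each island with $j<l$ accounts for $O(1+(2^l\ell_j)^{d-1})$ cubes, and these
  numbers sum to $O(2^{ls})$. The final assertion follows from $d-1\le s$.
\end{proof}

\begin{lem}
  \label{lem:hide}
  Let a \emph{block} be a union of $g$ disjoint \emph{slots} of measure $v$
  each, where $g\ge4$ is even. Give one uniformly random slot the label $1$ and
  the others the label $-1$, independently of the labels outside the block. Then
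  for every query learner and every $t>0$,
  \[
    \E[\text{error in the block}]+t\,\E[\text{number of queries in the block}]
    \ge\tfrac12\min(v,\,tg/2).
  \]
\end{lem}

\begin{proof}
  Fix the learner's random choices and the labels outside the block. Consider
  the run in which every query in the block is answered $-1$.

  Suppose this run touches at least $g/2$ slots. With probability $1/2$ the
  positive slot is not among the first $g/2$ touched, and then the true run
  makes at least $g/2$ queries in the block.

  Otherwise, $r>g/2\ge2$ slots are untouched. With probability more than $1/2$
  the positive slot is one of them, and the output then does not depend on which
  one. Given this event, each point of those $r$ slots is misclassified with
  probability at least $1/r$. The conditional expected error is therefore at
  least $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
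  Let $f\in\cB(s,L)$. A segment joining points with different labels meets the
  closure of a mixed cube at every level. Taking $2^{-j}\asymp r$, we see that
  $\partial(r)$ lies within distance $O(r)$ of the mixed cubes of level $j$, so
  $\mu(\partial(r))\lesssim r^{d-s}$. Since $M\gtrsim\min(m,1)^d$, condition
  \eqref{eq:margin} holds with $\beta=(d-s)/d$. As $\beta/(1-\beta)=b$,
  Corollary~\ref{cor:measure} gives the upper bound.

  For the lower bounds we choose $f$ at random. Let $\cC_J$ be the family of
  half-open dyadic cubes of level $J$ contained in $W_J$. Then
  $2^{Js}/2\le|\cC_J|\le2^{Js}$, so these cubes have total measure at least
  $w_J/2$. Give them independent uniform signs, and put $f=-1$ elsewhere. By
  Lemma~\ref{lem:islands}, $f\in\cB(s,L)$.

  If $2^{Jd}\ge2N$, each cube contains no candidate with probability at least
  $1/2$, so a pool learner has expected error at least $w_J/8$. If
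  $2^{Js}\ge4n$, at least half the cubes go unqueried, so a query learner has
  expected error at least $w_J/8$. Taking the least admissible $J$ in each case
  gives the lower bounds $N^{-(d-s)/d}$ and $n^{-b}$. This settles the case
  $b<1$.

  If $b>1$, then $d=1$. Make $[0,1)$ a single block of $g=8n$ equal intervals,
  which Lemma~\ref{lem:islands} allows with $j=0$. Lemma~\ref{lem:hide} with
  $t=2/g^2$ gives expected error at least $1/(2g)-2n/g^2=1/(32n)$.

  There remains the case $b=1$, in which $s=d/2$ and $d\in\{1,2\}$. Here we hide
  islands at many scales at once. Fix an even $J\ge8$. For
  $j=0,2,\ldots,J-6$, the sets
  \[
    [w_j/2,w_j)\times[0,1)^{d-1}\subseteq W_j
  \]
  are disjoint. Divide the $j$th set into half-open cubical slots of side
  $\ell_j=2^{-(j+J)/2}$. There are $2^{Js-1}$ slots, each of measure
  $v_j=2^{-(j+J)s}$. Group them into $2^{js}$ blocks of
  $g_j=2^{(J-j)s-1}\ge4$ slots each, and independently choose one island in each
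  block.

  The left side of \eqref{eq:perimeter} is at most $\sum_{j<l}2^{j/2}$ when
  $d=1$, and at most $2^l\sum_{j\le J}2^{(j-J)/2}$ when $d=2$. In both cases the
  condition holds, so $f\in\cB(s,L)$.

  Apply Lemma~\ref{lem:hide} to every block with the same value $t=2^{-2Js}$.
  Since $tg_j/2=v_j/4$, the blocks of each scale contribute at least
  $2^{js}v_j/8=2^{-Js}/8$. There are $J/2-2$ scales and at most $n$ queries, so
  \[
    \E\,\err\ge\frac{J/2-2}{8}\,2^{-Js}-n\,2^{-2Js}.
  \]
  Choose the least even $J\ge8$ with $(J/2-2)2^{Js}\ge16n$. Then
  $J\asymp\log n$ and $2^{Js}\asymp n/\log n$. The second term is at most half
  the first, so $\E\,\err\gtrsim(\log n)^2/n$.
\end{proof}

\begin{rem}
  Let $s=d-1$ and $d\ge3$, and allow $\kappa$ candidates per label, so that
  $N=\kappa n$. The optimal error is of order $(\kappa n)^{-1/d}$ until $\kappa$
  reaches $n^{1/(d-1)}$. In this range the product heuristic has the same
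  worst-case rate as a learner that labels every candidate. Further candidates
  do not help. In particular, no heuristic improves the iid exponent when
  $\kappa$ is bounded.
\end{rem}

\begin{rem}
  For $d=1$, the exponent $\beta=1-s$ takes every value in $(0,1)$. Thus the
  rate in Corollary~\ref{cor:measure} cannot be improved for any $\beta$.
\end{rem}

\subsection{Noisy labels}
\label{sec:noise}

Now let each label be an independent random sign with conditional mean
$\eta(x)$. We assume that some Bayes classifier is in the box-counting class;
that is, $f\eta\ge0$ for some $f\in\cB(s,L)$. No continuity of $\eta$ is
assumed. The excess of the risk of $\zeta$ over the Bayes risk is
$\int(-\zeta\eta)_+\,d\mu$. We take $N=\infty$ and $d\ge2$, so that $b\le1$.

\begin{thm}
  \label{thm:noise}
  For both pool learners and query learners, the minimax expected excess risk
  with $n$ labels is as follows.
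  \begin{enumerate}
  \item[(i)] Under bounded noise, $|\eta|\ge h$ with $0<h\le1$, it is of order
    $\psi_b(n)$.
  \item[(ii)] If $b<1/2$, it is of order $n^{-b}$ with no assumption on the
    noise.
  \item[(iii)] Let $1/2\le b\le1$, and assume that $\mu\{|\eta|<u\}\le Cu^\alpha$
    for all $u>0$, where $C\ge1$ and $\alpha\ge0$. Then it lies between constant
    multiples of
    \[
      n^{-b(1+\alpha)/(\alpha+2b)}\quad\text{and}\quad
      n^{-b(1+\alpha)/(\alpha+2b)}(\log n)^2 .
    \]
  \end{enumerate}
\end{thm}

The condition in (iii) is Tsybakov's noise condition, and it is vacuous for
$\alpha=0$. Cleaning each label by a majority vote would cost a logarithm in
(i), and would need a lower bound on $|\eta|$ in (ii). We use instead a rule
that stays with a winner, of the kind studied for bandits with infinitely many
arms \cite{berry}.

Suppose that \emph{arms} are drawn independently from a fixed distribution, and
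that each arm yields iid rewards in $[-1,1]$ with its own mean $\theta$. For
$0<\Delta\le1$, a \emph{$(k,\Delta)$-search} makes $k$ pulls in all. It stays
with an arm while the average reward from that arm is at least $\Delta$, and
otherwise abandons it for a new arm. It \emph{raises an alarm} if the average of
all $k$ rewards is at least $\Delta/2$.

\begin{lem}
  \label{lem:search}
  If $\theta\le0$ almost surely, an alarm has probability at most
  $e^{-k\Delta^2/8}$. In general, the probability of no alarm is at most
  $e^{-k\Delta\gamma/4}$, where $\gamma=\E(\theta-\Delta)_+$.
\end{lem}

\begin{proof}
  The first assertion is the Azuma--Hoeffding inequality. For the second, give
  each arm an infinite sequence of rewards $y_1,y_2,\ldots$ in advance. Put
  $S_l=\sum_{i\le l}(y_i-\Delta)$ and $I=\inf_{l\ge1}S_l$. An arm with $I>0$ is
  never abandoned.

  Condition on an arm with $\theta>\Delta$. Then $I$ is integrable, by
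  Hoeffding's inequality, and $I=S_1+\min(0,I')$ for a variable $I'$ with the
  same law as $I$. Taking expectations gives $\E I_+=\theta-\Delta$. Since
  $I\le1$, it follows that $\Pr[I>0]\ge\theta-\Delta$. A new arm therefore has
  $I>0$ with probability at least $\gamma$.

  With probability at least $1-e^{-k\Delta\gamma/4}$, one of the first
  $\lceil k\Delta/4\rceil$ arms has $I>0$. In that case fewer than $k\Delta/4$
  arms are abandoned. An abandoned arm ends with $S_l\ge-2$, and an arm still in
  use has $S_l\ge0$. The sum of all $k$ rewards is thus at least
  $k\Delta-k\Delta/2$, and the alarm is raised.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
  For the upper bounds we may assume that $n$ is large.

  \emph{The learner.} Fix an integer $1\le J=O(\log n)$ and a number
  $\Delta\in[0,1]$, both to be chosen below. Call the cubes of level $J$
  \emph{sites}. Each has measure $t=2^{-Jd}$. Let $\bar\eta$ be the function
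  obtained by averaging $\eta$ over each site. For $0\le j\le J$, put
  \[
    u_j=2^{(J-j)d},\quad
    \Delta_j=\max(\Delta,u_j^{-1/3}),\quad
    q_j=\sqrt{u_j/\Delta_j},\quad
    c_j=L2^{js}+12\log n .
  \]
  Note that $q_j\Delta_j^2\ge1$ and $q_J=1$. Let $k_j=\lceil8(d+2)q_j\rceil$.

  The learner visits cubes level by level, starting with $X$. In a visited cube
  $Q$ of level $j<J$, it runs one $(k_j,\Delta_j)$-search for each sign $y$. An
  arm is a uniformly random site in $Q$. A pull requests the label of the next
  unlabeled candidate in that site, and the reward is $y$ times this label. Thus
  $\theta=y\bar\eta$. If both searches raise an alarm, $Q$ is \emph{split} and
  its $2^d$ children are visited. Otherwise $Q$ is a \emph{leaf}, and receives
  the label $-y$ for a sign $y$ whose search raised no alarm. Visited cubes of
  level $J$ are labeled arbitrarily. If more than $2c_j$ cubes of some level $j$
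  are split, the learner aborts and outputs a constant.

  \emph{Cost.} At most $2^{d+1}c_j$ cubes of level $j$ are visited. The number
  of labels is therefore always $O(\Lambda)$, where
  \[
    \Lambda=\sum_{j=0}^Jc_jq_j .
  \]
  In an unmixed cube, one of the two searches has $\theta\le0$. By
  Lemma~\ref{lem:search}, such a cube is split with probability at most
  $2^{-d-2}$. Given the earlier levels, the number of unmixed cubes split at
  level $j$ is a sum of independent indicators with mean at most $c_j/2$. By the
  Chernoff bound, it exceeds $c_j$ with probability at most
  $e^{-c_j/6}\le n^{-2}$. There are at most $c_j$ mixed cubes, so the learner
  aborts with probability at most $J/n^2$.

  \emph{Risk.} The mixed sites and the visited cubes of level $J$ have total
  measure $O(tc_J)=O(t\Lambda)$. Let $U$ be the union of the unmixed sites. The
  function $\eta$ does not change sign on any of these, so a leaf $Q$ of level
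  $j$ with label $-y$ has excess risk on $U$ equal to
  \begin{equation}
    \label{eq:leaf}
    \int_{Q\cap U}(y\bar\eta)_+\,d\mu
    \le2\int_Q(y\bar\eta-\Delta_j)_+\,d\mu
    +2\Delta_j\,\mu\bigl(Q\cap U\cap\{|\bar\eta|<2\Delta_j\}\bigr).
  \end{equation}
  The first term on the right is $2\mu(Q)\gamma$, with $\gamma$ as in
  Lemma~\ref{lem:search}. It is incurred only if the search for $y$ raises no
  alarm. Given that $Q$ is visited, its expected contribution is thus at most
  \[
    2\mu(Q)\gamma\,e^{-k_j\Delta_j\gamma/4}
    \lesssim\frac{tu_j}{q_j\Delta_j}=tq_j .
  \]
  If $\Delta_j>\Delta$, the second term in \eqref{eq:leaf} is at most
  $2tu_j^{2/3}=2tq_j$. Over all leaves with $\Delta_j=\Delta$, the second terms
  sum to at most $4\Delta\,\mu\{|\eta|<4\Delta\}$. Indeed, on an unmixed site
  with $|\bar\eta|<2\Delta$, Markov's inequality gives $|\eta|<4\Delta$ on at
  least half of the site. Altogether, the expected excess risk is
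  \begin{equation}
    \label{eq:risk}
    O\bigl(t\Lambda+\Delta\,\mu\{|\eta|<4\Delta\}+J/n^2\bigr).
  \end{equation}
  The last term is negligible in every case below.

  \emph{Choice of parameters.} Write
  \[
    e_j=2^{js}q_j=2^{Js}\,u_j^{-s/d}\min\bigl\{u_j^{2/3},(u_j/\Delta)^{1/2}\bigr\}.
  \]
  Since $q_{j+1}\le2^{-d/2}q_j$, we have $\Lambda\lesssim\sum_je_j+e_0\log n$.
  Recall that $s/d=1/(1+b)$. Below, $\epsilon>0$ is a constant small enough that
  at most $n$ labels are used.

  For (i) take $\Delta=h/4$, and for (ii) take $\Delta=0$. The middle term of
  \eqref{eq:risk} then vanishes. In (i) we have
  $e_j\lesssim2^{Js}u_j^{1/2-s/d}$, and in (ii) we have
  $e_j=2^{Js}u_j^{2/3-s/d}$. The exponent of $u_j$ is negative, except in (i)
  with $b=1$. When it is negative, take the largest $J$ with
  $2^{Js}\le\epsilon n$. Then $\Lambda\lesssim2^{Js}$ and
  $t\Lambda\lesssim n^{-b}$. In the remaining case, take the largest $J$ with
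  $2^{Js}\le\epsilon n/\log n$. Then $\Lambda\lesssim2^{Js}\log n$ and
  $t=2^{-2Js}$, so $t\Lambda\lesssim(\log n)^2/n$.

  For (iii) take $\Delta=\frac12n^{-b/(\alpha+2b)}$, so that
  $(n\Delta^2)^{-b}\asymp\Delta^\alpha$. Here $1/2\le s/d\le2/3$. Bounding the
  minimum in $e_j$ by the geometric mean with weights $6s/d-3$ and $4-6s/d$
  gives
  \[
    e_j\le F:=2^{Js}\Delta^{3s/d-2}.
  \]
  Take the largest $J$ with $F\le\epsilon n/\log n$. This $J$ is of order
  $\log n$, since $\Delta\gtrsim n^{-1/2}$. Then $\Lambda\lesssim F\log n$ and
  $t=F^{-1-b}\Delta^{1-2b}$, so
  \[
    t\Lambda\lesssim\Delta\,(n\Delta^2)^{-b}(\log n)^{1+b}
    \lesssim\Delta^{1+\alpha}(\log n)^2 .
  \]
  The middle term of \eqref{eq:risk} is $O(\Delta^{1+\alpha})$. This proves all
  the upper bounds.

  \emph{Lower bounds.} The classes in (i) and (ii) contain the noiseless
  problems, so Theorem~\ref{thm:minimax} applies. For (iii) we use Assouad's
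  method. Keep the same $\Delta$, and now let $J$ be least with
  $2^{Js}\ge\max\{\Delta^{-\alpha/b},16n\Delta^2\}$. Then $w_J\le\Delta^\alpha$,
  $w_J\asymp\Delta^\alpha$ and $|\cC_J|\ge8n\Delta^2$. Put $\eta=\pm\Delta$ on
  the cubes of $\cC_J$, with independent uniform signs, and $\eta=-1$ elsewhere.
  The noise condition holds, and the sign of $\eta$ belongs to $\cB(s,L)$ by
  Lemma~\ref{lem:islands}.

  The Kullback--Leibler divergence between labels of means $\Delta$ and
  $-\Delta$ is at most $4\Delta^2$. Let $n_Q$ be the number of queries in a cube
  $Q$. By the chain rule and Pinsker's inequality, reversing the sign of $Q$
  changes the law of the learner's run by at most $(2\Delta^2\,\E n_Q)^{1/2}$ in
  total variation. Averaged over the cubes and the signs, this is at most
  $(2\Delta^2n/|\cC_J|)^{1/2}\le1/2$. A uniformly random point of these cubes
  therefore receives the wrong sign with probability at least $1/4$. The
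  expected excess risk is at least $\Delta w_J/8\asymp\Delta^{1+\alpha}$, as
  required.
\end{proof}

\begin{rem}
  This learner labels no candidate twice. Its output is constant on sites, so it
  is a Euclidean nearest neighbor rule whose prototypes are the centers of the
  sites, with estimated labels. Under bounded noise a cube of mass $p$ again
  receives a number of labels proportional to $\sqrt p$, while under arbitrary
  noise the allocation becomes $p^{2/3}$. Unlike the product heuristic, this
  learner needs to know the parameters of the class.
\end{rem}

\section{Conclusion}
\label{sec:conc}

We have determined how much selective sampling can gain when only the size of
the decision boundary is restricted. It raises the iid exponent $\beta$ to
$\min\{\beta/(1-\beta),1\}$, with an unavoidable factor $(\log n)^2$ at
$\beta=1/2$. The nearest neighbor rule attains this rate under a heuristic with
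no parameters (\S\ref{sec:heu}), and no learner does better in the worst case
(\S\ref{sec:lower}). In dimension at least two the rate survives bounded noise,
and in dimension at least four it survives arbitrary noise (\S\ref{sec:noise}).

Three questions remain.
\begin{enumerate}
\item Part (iii) of Theorem~\ref{thm:noise} leaves a logarithmic gap. What are
  the exact rates there, and can a rule without parameters attain them in
  general metric spaces?
\item The product heuristic predicts from the samples held at its last record
  score. Does Theorem~\ref{thm:main} still hold if all $n$ samples are used?
\item Our lower bounds apply to the non-modal count heuristics of \cite{jal},
  but we have proved no upper bound for them. Do they attain the optimal rate,
  at least for regular boundaries?
\end{enumerate}

\end{document}
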